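# The Convergence Curve of Conjugate Gradient Methods for Large Random Sparse Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the residual after $k$ steps of the minimal residual method for $(I+S)x=b$, where $S$ is a random sparse skew-symmetric matrix of order $N$ and the solution is the vector of ones. The results hold in probability and in exact arithmetic, for a fixed law of the independent entries, as $k\to\infty$ with $k\le N^\theta$, $\theta<1$.

For Gaussian entries on any graph of bounded degree without isolated vertices, the logarithm of the residual obeys one explicit law, with a sublinear, a linear and a superlinear phase. For uniform entries on a bipartite stencil in $\mathbb Z^d$, the Chebyshev estimate gives the leading term. The three phases then appear in the second term, which is found with its constant. The same holds for the classical conjugate gradient method on diagonally dominant symmetric matrices with uniform entries and any stencil. For Strikwerda's band matrices of any fixed bandwidth, the Chebyshev estimate is shown to predict the number of iterations, with a bound on its error.

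AMS Subject Classification: 65F10, 60B20

Key Words: Conjugate Gradient Method, Random Sparse Matrices, Superlinear Convergence, Lifshitz Tails

## Significance and Explanation

The cost of a conjugate gradient iteration is usually estimated from the extreme eigenvalues. Observed convergence is often faster than this estimate at first, then follows it, and finally becomes faster again. We prove that this pattern is the typical one for several families of random sparse matrices, and we locate the transitions. Early on, the method can ignore extreme eigenvalues because they carry little of the residual. Later it can eliminate them because they are few.

## 1. Introduction

Strikwerda (1981) gave a short recurrence for the system

$$(I+S)x=b,\qquad S^T=-S, \tag{1.1}$$

whose iterates minimize the residual over the Krylov spaces. The same iterates arise in the method of Rapoport (1978). Their Galerkin counterpart is due to Concus and Golub (1976) and Widlund (1978); see Du et al. (2023) for a recent account. If $\Lambda$ is the spectral radius of $S$, the relative residual $\varepsilon_k$ satisfies, for even $k$,

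$$\varepsilon_k\le 2\rho(\Lambda)^k,\qquad \rho(a)=\frac{a}{1+\sqrt{1+a^2}} . \tag{1.2}$$

Strikwerda ran the method on random band matrices and reported that his form of (1.2) predicts the number of iterations well. This paper examines when that is true of large random sparse matrices, and what replaces (1.2) when it is not.

We assume exact arithmetic, a fixed law for the entries, and $k\to\infty$ with $k\le N^\theta$, $\theta<1$. Put $L=\log(N/k)$. For Gaussian entries of variance $\delta^2$ on any graph of bounded degree without isolated vertices, Theorem 4.2 gives

$$-\log\varepsilon_k\sim\frac{k+n}{2\delta\sqrt n},\qquad n=\min(k,L/2).$$

For uniform entries on a bipartite stencil in $\mathbb Z^d$, Theorem 5.1 gives two terms of $\log\varepsilon_k$. In the first phase the second term has order $\log^2k$ if $d=1$, and $k^{(d-1)/(d+1)}(\log k)^{2/(d+1)}$ if $d\ge2$. That theorem also covers the classical conjugate gradient method. Theorems 6.1 and 6.2 give two-sided bounds for Strikwerda's own matrices.

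Earlier sharp average-case results, such as those of Deift and Trogdon (2021) and Paquette and Trogdon (2023), concern dense covariance matrices. Scieur and Pedregosa (2020) obtain the limiting rate for a fixed spectral density that is positive on an interval. Beckermann and Kuijlaars (2001) treat $k$ proportional to $N$. The three phases have been described through upper bounds by Nevanlinna (1993) and Axelsson and Kaporin (2000), and van der Sluis and van der Vorst (1986) explained the last phase by the removal of extreme eigenvalues. We know of no earlier matching upper and lower asymptotics across these phases for a sparse random ensemble.

Several tools are borrowed. Formula (2.3) is the representation of an external field used by Buyarov and Rakhmanov (1999). For a fixed smooth exponential weight, the asymptotics of the first phase belong to the theory in Levin and Lubinsky (2001); see also Magnus (1985) on recurrence coefficients for singular weights. The spectral tails in section 5 are of the kind predicted by Lifshitz (1964) and analyzed for random potentials by Donsker and Varadhan (1975) and Biskup and König (2001). The main work here is the lower bound for a finite matrix. Its spectrum is discrete and thin at the edges, and the method adapts its polynomial to that spectrum.

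## 2. Derivation of the Convergence Law

Take a graph with $N$ vertices and degrees at most $D$, and independent random variables $\xi_e$ on its edges. For an edge $e=\{i,j\}$ with $i<j$, put $S_{ij}=-S_{ji}=\xi_e$. All other entries vanish. We consider two ensembles.

*The Gaussian ensemble.* The graph has no isolated vertices, and $\xi_e$ is normal with mean zero and variance $\delta^2$. We put $\lambda=\infty$ and, in error terms, $d=1$.

*The lattice ensemble.* A stencil $V$ is a set of $m$ non-zero vectors, no two opposite, which generate the group $\mathbb Z^d$. The vertices form a cube in $\mathbb Z^d$, and $i$ is joined to $i+v$ for $v\in V$, so $D=2m$. The $\xi_e$ are uniform on $[-\delta,\delta]$, and we regard them as defined on all of $\mathbb Z^d$. Let $\lambda\le2m\delta$ be the supremum of the spectral radius over all cubes and all entries in $[-\delta,\delta]$.

As in Strikwerda's tests, the solution $x$ is the vector of ones and the initial guess is zero. Put $H=iS$, $z=-i$ and $w(y)=1+y^2$. Let $\mu$ be the spectral measure of $H$ for the vector $x/\sqrt N$. The minimal residual property reads

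$$\varepsilon_k^2\int w\,d\mu=\min\Big\{\int|R|^2w\,d\mu:\ \deg R\le k,\ R(z)=1\Big\}. \tag{2.1}$$

For the lattice ensemble with $2m\delta<1$ we also consider the *symmetric problem* $(I-H)x=b$, where $H_{ij}=H_{ji}=\xi_e$. There $\varepsilon_k$ denotes the relative error of the conjugate gradient method in the energy norm, and $\Lambda,\lambda$ refer to $H$. Then (2.1) holds with $z=1$ and $w(y)=1-y$.

Conjugation by a diagonal matrix of signs preserves the law of $H$. We therefore take $x$ to be a vector of independent random signs, independent of $H$. Given $H$, the mean of $\mu$ is then the normalized counting measure of the eigenvalues.

Limits are taken along any sequence of problems with $k\to\infty$ and $k\le N^\theta$, where $\theta<1$, $\delta$, $D$ and $V$ are fixed. Thus $L=\log(N/k)\ge(1-\theta)\log N$. We write $X\sim Y$ if $X/Y\to1$ in probability, and "w.h.p." means with probability tending to one. Constants $C,c>0$ may depend on the fixed data and on a small parameter $\eta$. The constant in $O(\eta)$ does not depend on $\eta$.

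Let $g(a,y)=\log|y/a+\sqrt{y^2/a^2-1}|\ge0$ be the Green function of the complement of $[-a,a]$. Put $\gamma(a)=g(a,z)$, $\gamma(\infty)=0$ and $\rho=e^{-\gamma}$. Then

$$\rho(a)=\frac a{1+\sqrt{1\pm a^2}},\qquad \gamma'(a)=-\frac1{a\sqrt{1\pm a^2}}, \tag{2.2}$$

with the upper sign for (1.1) and the lower sign for the symmetric problem.

To motivate what follows, suppose that step $t$ acts like a Chebyshev step for $[-a(t),a(t)]$, with $a$ increasing. At a real point $y$ the squared polynomial is then amplified by $e^{Q(y)}$, where

$$Q(y)=2\int_0^\infty g(a(t),y)\,dt . \tag{2.3}$$

This does no harm if a fraction $e^{-Q(y)}$ of the spectrum lies near $y$. The interval need not grow further once only about $k$ eigenvalues lie outside it, that is, once $Q(a(t))=L$.

For the two ensembles we take, respectively,

$$a(t)=2\delta\sqrt t,\qquad a(t)=\lambda-\Big(\frac{A\log(t+t_*)}{t+t_*}\Big)^{2/(d+1)},\quad A=\frac{K\sqrt{2\lambda}}{(d+1)\,\mathrm B(\frac d2,\frac12)}. \tag{2.4}$$

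Here $\mathrm B$ is the beta function and $K>0$ will be chosen later. The constant $t_*$ is so large that $a$ increases and $a(0)\ge\lambda/2$.

If $t(a)$ is the inverse function, integration by parts gives, for $a(0)<y<\lambda$,

$$Q(y)=2\int_{a(0)}^y\frac{t(a)\,y\,da}{a\sqrt{y^2-a^2}} .$$

In the lattice case $t(\lambda-s)\sim\frac{d+1}2As^{-(d+1)/2}\log\frac1s$. We put $y=\lambda-s$ and $a=\lambda-su$, and use dominated convergence with $\int_1^\infty u^{-(d+1)/2}(u-1)^{-1/2}du=\mathrm B(\frac d2,\frac12)$. The results for the two ensembles are

$$Q(y)=\frac{y^2}{2\delta^2},\qquad Q(\lambda-s)\sim Ks^{-d/2}\log\frac1s\quad(s\downarrow0). \tag{2.5}$$

The function $Q$ is even, and is infinite for $|y|\ge\lambda$.

Define $\tau(u)$ by $Q(a(\tau(u)))=u$, and put

$$\varphi(t)=\gamma(a(t))-\gamma(\lambda),\qquad \Psi=\int_0^k\varphi\big(\min(t,\tau(L))\big)\,dt . \tag{2.6}$$

The law to be proved is $-\log\varepsilon_k-k\gamma(\lambda)\sim\Psi$.

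By (2.5), in the two cases,

$$\tau(u)=\frac u2,\qquad \lambda-a(\tau(u))\sim\Big(\frac{2K\log u}{d\,u}\Big)^{2/d}. \tag{2.7}$$

In both cases $\varphi$ decreases, and $\varphi$ and $\tau$ are regularly varying. For large arguments $\varphi(t)\ge c/t$ and $cu\le\tau(u)\le u^3$. Since $\Psi\ge\int_0^k\varphi$ and $\Psi\ge k\varphi(\tau(L))$, we have

$$\log^dk=o(\Psi),\qquad \Psi\ge ck/\log^3N . \tag{2.8}$$

By regular variation, multiplying $t$ or $L$ in the integrand of (2.6) by $1+O(\eta)$ changes $\Psi$ by a factor $1+O(\eta)+o(1)$.

## 3. Spectral Relations

We use the estimate of Minami (1996), in the form for complex Hermitian matrices due to Graf and Vaghi (2007). Let $H_0$ be a fixed Hermitian matrix of order $N$. Let $W$ be diagonal, with independent real entries having a common density bounded by $p$. Then $H_0+W$ has two or more eigenvalues in an interval $J$ with probability at most $C(pN|J|)^2$, where $C$ is absolute.

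**Lemma 3.1.** *W.h.p. the eigenvalues of $H$ with modulus in $[1/N,N]$ are simple and more than $N^{-10}$ apart.*

*Proof.* Let $U$ be diagonal, independent of $H$, with independent entries uniform on $[1,1+N^{-2}]$. Put $H'=U^{-1/2}HU^{-1/2}$. This multiplies each of the $O(N)$ variables $\xi_e$ by $1+O(N^{-2})$, so the laws of $H$ and $H'$ differ by $O(1/N)$ in total variation.

Cover $\{1/N\le|E|\le N\}$ by a grid of $O(N^{11})$ points with spacing $N^{-10}$. If the assertion fails for $H'$, two of its eigenvalues lie within $2N^{-10}$ of a grid point $E$. Then $H-EU=U^{1/2}(H'-E)U^{1/2}$ has two eigenvalues of modulus at most $4N^{-10}$. Given $H$, Minami's estimate with $p=N^3$ bounds the probability of this by $CN^{-12}$. Summing over the grid proves the lemma.

Call an interval *filled to level $M$* if the number of eigenvalues of $H$ in it is at least a sum of independent Bernoulli variables whose total mean is at least $M$.

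Let $\omega$ be the harmonic measure at $z$ for the complement of $[-\beta,\beta]$. For $z=-i$ and $z=1$ its density is, respectively,

$$\frac{\sqrt{1+\beta^2}}{\pi(1+y^2)\sqrt{\beta^2-y^2}},\qquad \frac{\sqrt{1-\beta^2}}{\pi(1-y)\sqrt{\beta^2-y^2}} .$$

Hence $\omega(J)\le C\sqrt{|J|}$ for intervals $J$, uniformly for $c\le\beta\le\lambda$.

**Lemma 3.2.** *Let $c\le\beta\le\min(\lambda,N)$. Divide $[-\beta,\beta]$ into $p$ intervals $J$ of length $h\le1$, and divide each $J$ into $q\ge4$ equal cells of length at least $1/N$. Suppose every cell of $J$ is filled to level $M_J$, where $M_J\ge8k\log^2N$ and $pq=o(\min M_J)$. Then w.h.p.*

$$-\log\varepsilon_k\le k\gamma(\beta)+\frac12\sum_J\omega(J)\log\frac N{M_J}+C\log k+Ck\sqrt h\,Y, \tag{3.1}$$

*where $Y=\log N$. If $q>3k$, one may instead take $Y=\log(pq/h)$.*

*Proof.* If $\Pi$ is a spectral projector of $H$, then given $H$ the variable $x^T\Pi x$ has mean $\operatorname{tr}\Pi$ and variance at most $2\operatorname{tr}\Pi$. Two applications of Chebyshev's inequality show that a cell of $J$ has $\mu$-measure at least $M_J/4N$, except with probability $O(1/M_J)$. So w.h.p. this holds for all cells.

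By Hoeffding's inequality, w.h.p. every simple eigenvalue has $\mu$-measure at most $N^{-1}\log^2N$. By Markov's inequality, w.h.p. $\int w\,d\mu\le k$. Assume these events and that of Lemma 3.1, and let $R$ be extremal in (2.1).

We claim that each $J$ contains a set of $\mu$-measure at least $M_J/8N$ at distance at least $\Delta$ from all zeros of $R$. Here $\Delta=N^{-11}$, or $\Delta=h/q$ if $q>3k$.

A point is at distance less than $h/q$ from at most three cells. This proves the claim when $q>3k$. In general it lets us choose a cell of $J$ at distance at least $1/N$ from the origin. Each zero of $R$ is within $N^{-11}$ of at most one eigenvalue in that cell. Discarding these eigenvalues loses at most $kN^{-1}\log^2N\le M_J/8N$, and the claim follows.

Since $w$ is bounded below, the set contains a point $y_J$ with

$$|R(y_J)|^2\le Ck\varepsilon_k^2N/M_J . \tag{3.2}$$

For $y\in J$, summing over the zeros $\zeta$ of $R$, we have

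$$\log|R(y)|\le\log|R(y_J)|+\sum_\zeta\log\Big(1+\frac h{|y_J-\zeta|}\Big).$$

For fixed $\zeta$, the sum over $J$ of the last logarithm is at most $3\log(1+1/\Delta)+2\sum_{j\le p}1/j\le CY$. Therefore

$$\int\log|R|\,d\omega\le\sum_J\omega(J)\log|R(y_J)|+Ck\sqrt h\,Y .$$

Finally, $\log|R|-kg(\beta,\cdot)$ is subharmonic and bounded above off $[-\beta,\beta]$. Hence $0=\log|R(z)|\le k\gamma(\beta)+\int\log|R|\,d\omega$. Together with (3.2), this proves the lemma.

To fill an interval we use small pieces of the graph which are nearly decoupled from the rest. For a set $\Omega$ of vertices, let $f(\Omega)$ be the largest eigenvalue of $H$ restricted to $\Omega$. Since $H$ and $-H$ have the same law, it suffices to treat intervals $J$ with midpoint $E\ge0$. Put $E'=E+|J|/4$. We say that $\Omega$ *succeeds* if $f(\Omega)\in[E,E']$ and $|\xi_e|\le|J|/4D$ on every edge leaving $\Omega$.

**Lemma 3.3.** *Let $\Omega_1,\Omega_2,\dots$ be disjoint, with no edge joining two of them. Then $J$ is filled to level $\sum_j\operatorname{Prob}(\Omega_j\text{ succeeds})$.*

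*Proof.* The successes are independent. Deleting the edges which leave successful sets changes $H$ by at most $|J|/4$ in norm. The new matrix has an eigenvalue in $[E,E']$ for each success, and Weyl's inequality completes the proof.

The last two lemmas concern the lattice ensemble.

**Lemma 3.4.** *Let $\Omega$ contain $\nu$ edges, and let $0\le E<E'\le E''$. Then*

$$\operatorname{Prob}(E\le f(\Omega)\le E')\ \ge\ \frac{E'-E}{E'}\Big(\frac{E'}{E''}\Big)^\nu\operatorname{Prob}(E'\le f(\Omega)\le E'').$$

*Proof.* The function $f$ is positively homogeneous in the $\nu$ entries. Along a ray from the origin, the volume element is therefore proportional to $f^{\nu-1}df$. If a ray meets $\{E'\le f\le E''\}$ inside $[-\delta,\delta]^\nu$, then its whole segment $\{E\le f\le E'\}$ lies in that cube. On such a ray the ratio of the two volumes is at least $(E'^\nu-E^\nu)/E''^\nu$, which proves the lemma.

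The next lemma is the standard IMS localization argument.

**Lemma 3.5.** *There is a constant $C_0$ such that the following hold for every integer $\ell\ge1$.*

*(a) For every finite $\Omega$ and all entries in $[-\delta,\delta]$, some cube $\Gamma$ of side $\ell$ has $f(\Omega\cap\Gamma)\ge f(\Omega)-C_0\ell^{-2}$.*

*(b) The expected number of eigenvalues exceeding $E+C_0\ell^{-2}$ is at most $N\ell^d\operatorname{Prob}(f(\Gamma)\ge E)$, where $\Gamma$ is a cube of side $\ell$.*

*Proof.* Let $\chi(i)$ be proportional to $\prod_r\sin(\pi i_r/(\ell+1))$ on $\{1,\dots,\ell\}^d$ and zero elsewhere, with $\sum\chi^2=1$. Then $\sum_i\chi(i)\chi(i+v)=1-O(\ell^{-2})$ for $v\in V$. The translates $\chi_j$ therefore satisfy

$$\sum_j|\chi_ju|^2=|u|^2,\qquad (u,Hu)\le\sum_j(\chi_ju,H\chi_ju)+C_0\ell^{-2}|u|^2 .$$

This gives (a). If $u$ vanishes on every cube with $f\ge E$, it also gives $(u,Hu)\le(E+C_0\ell^{-2})|u|^2$. By the minimax principle, the number of eigenvalues in (b) is at most the number of vertices in such cubes. This proves (b).

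## 4. The Rate of Convergence

The following conditions say that the spectrum has density roughly $e^{-Q}$.

**(C1)** For every $\eta>0$ there is $C$ such that, for all $u\ge0$ and all $N$, the expected number of eigenvalues $y$ with $Q(y)\ge u$ is at most $CNe^{-(1-\eta)u}$.

**(C2)** For every $\eta>0$ there is $C$ with the following property. If $C\le n\le\log^3N$ and $|y|\le a(n)$, then every interval of length $n^{-12}$ in $[y-n^{-2},y+n^{-2}]$ is filled to level
$$N\exp\big(-(1+\eta)Q(y)-C\log^dn\big).$$

**Theorem 4.1.** *Consider either ensemble, with $a$ as in (2.4), and let $\eta>0$.*

*(a) If (C1) holds, then w.h.p. $-\log\varepsilon_k\ge k\gamma(\lambda)+(1-\eta)\Psi$.*

*(b) If (C2) holds, then w.h.p. $-\log\varepsilon_k\le k\gamma(\lambda)+(1+\eta)\Psi$.*

*(c) If both hold, then $Q(\Lambda)\sim\log N$.*

It suffices to prove (a) and (b) for small $\eta$, with $O(\eta)$ in place of $\eta$.

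*Proof of (a).* Define $\beta>0$ by $Q(\beta)=(1+2\eta)L$. By (C1), the expected number of eigenvalues outside $[-\beta,\beta]$ is at most $Cke^{-\eta L/2}$. So w.h.p. there are at most $j=\lfloor ke^{-\eta L/4}\rfloor$ of them, and $j=o(\Psi)$ by (2.8). Let

$$F(y)=\prod\frac{y-y_i}{z-y_i},$$

the product being over these eigenvalues. Then $F(z)=1$, and $|F|\le C^j$ on $[-\beta,\beta]$.

Let $k'$ be the largest even integer not exceeding $k-j$. Choose $O(\log k)$ even integers $0=t_0<t_1<\cdots$, ending at $k'$, with $t_i\le(1+\eta)t_{i-1}+2$. With $T_n$ denoting the Chebyshev polynomial, put

$$P(y)=\prod_iT_{t_i-t_{i-1}}(y/a_i),\qquad a_i=\min\Big(a\Big(\frac{t_i}{1-2\eta}\Big),\beta\Big).$$

We have $|T_n(y/a)|\le e^{ng(a,y)}$, and $g$ decreases in $a$. Hence (2.3) gives $|P|^2\le e^{(1-2\eta)Q}$ on $[-\beta,\beta]$.

For even $n$ we have $|T_n(z/a)|=\cosh n\gamma(a)$. Therefore

$$\log|P(z)|\ge k'\gamma(\lambda)+\int_0^{k'}\varphi\Big(\min\Big(\frac{(1+\eta)t+2}{1-2\eta},\ \tau((1+2\eta)L)\Big)\Big)dt-C\log k .$$

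By (2.8) and regular variation, this is at least $k\gamma(\lambda)+(1-O(\eta)-o(1))\Psi$.

By (C1), $\int we^{(1-2\eta)Q}d\mu$ has bounded expectation, so w.h.p. it is at most $k$. Taking $R=FP/P(z)$ in (2.1) gives $\varepsilon_k^2\le C^{2j+1}k|P(z)|^{-2}$. This proves (a).

*Proof of (b).* Put $n=\min(k,\tau((1-3\eta)L))$ and $\beta=a(n)$. Then $n\to\infty$ and $n\le\log^3N$. We apply Lemma 3.2 with $p=\lfloor2\beta n^8\rfloor$ and $q=\lceil4n^3\rceil$. Thus $h\le2n^{-8}$, and the cells are longer than $n^{-12}$. By (C2) we may take

$$M_J=N\exp\Big(-(1+\eta)\min_JQ-C\log^dn\Big).$$

Since $Q\le(1-3\eta)L$ on $[-\beta,\beta]$, we have $M_J\ge ke^{\eta L}$ for large $N$. The hypotheses of the lemma are therefore satisfied.

If $k\le n^3$, then $q>3k$ and we take $Y=O(\log n)$. Otherwise $n=\tau((1-3\eta)L)\ge c\log N$, and we take $Y=\log N\le Cn$. In both cases the last term of (3.1) is $O(k/n^3)=o(k\varphi(n))=o(\Psi)$. Using (2.8), we obtain w.h.p.

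$$-\log\varepsilon_k\le k\gamma(\beta)+\frac{1+\eta}2\int Q\,d\omega+o(\Psi).$$

For $a\le\beta$, the function $g(a,\cdot)-g(\beta,\cdot)$ is bounded and harmonic off $[-\beta,\beta]$. Hence $\int g(a,y)\,d\omega(y)=\gamma(a)-\gamma(\beta)$, and by (2.3)

$$\frac12\int Q\,d\omega=\int_0^n(\varphi(t)-\varphi(n))\,dt .$$

It follows that

$$-\log\varepsilon_k-k\gamma(\lambda)\le(1+\eta)\int_0^k\varphi(\min(t,n))\,dt+o(\Psi)\le(1+O(\eta)+o(1))\Psi .$$

*Proof of (c).* By (C1), w.h.p. $Q(\Lambda)<(1+2\eta)\log N$. Now apply (C2) with $n=\tau((1-3\eta)\log N)$ and $y=a(n)$. The interval $[y,y+n^{-12}]$ is filled to a level tending to infinity, so w.h.p. $Q(\Lambda)\ge(1-3\eta)\log N$. This proves Theorem 4.1.

**Theorem 4.2.** *For the Gaussian ensemble, as $k\to\infty$ with $k\le N^\theta$, we have $\Lambda\sim\delta\sqrt{2\log N}$ and*

$$-\log\varepsilon_k\sim\begin{cases}\sqrt k/\delta, & k\le L/2,\\[4pt] \dfrac{k+L/2}{\delta\sqrt{2L}}, & k\ge L/2,\end{cases}\qquad L=\log\frac Nk . \tag{4.1}$$

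*Proof.* Here $\varphi(t)\sim1/(2\delta\sqrt t)$ and $\tau(L)=L/2$, so the right side of (4.1) is asymptotic to $\Psi$. It remains to check the two conditions.

For (C1), fix $E>0$ and call an edge large if $|\xi_e|>\eta E/D$. The other edges form a matrix of norm at most $\eta E$. A real skew-symmetric matrix has squared norm at most $\sum\xi_e^2$, because its non-zero eigenvalues come in pairs. By Weyl's inequality, the number of eigenvalues of modulus at least $E$ is therefore at most the number of vertices whose component of large edges satisfies

$$\sum\xi_e^2\ge(1-\eta)^2E^2. \tag{4.2}$$

Any $r=\lceil D^2/\eta^2\rceil$ large edges already satisfy (4.2). So each such vertex belongs to a connected subgraph with at most $r$ edges which satisfies (4.2). A vertex lies in boundedly many connected subgraphs of this size. By the chi-square tail bound, each satisfies (4.2) with probability at most $C\exp(-(1-\eta)^3E^2/2\delta^2)$. This gives (C1).

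For (C2), choose greedily $cN$ disjoint edges, no two of them joined by an edge. Apply Lemma 3.3 to their pairs of endpoints, for which $f=|\xi_e|$. Since $|y|\le2\delta\sqrt n$, each pair succeeds with probability at least $c|J|^{2D}e^{-Q(y)}$. This proves Theorem 4.2.

Estimate (1.2) gives the exponent $k/(\delta\sqrt{2\log N})$. By (4.1), this is asymptotically correct exactly when $k/\log N\to\infty$ and $\log k/\log N\to0$. For $k\le L/2$ the decay is root-exponential and independent of $N$. At $k=N^\theta$ the true exponent exceeds the estimate by the factor $(1-\theta)^{-1/2}$.

## 5. The Case with Bounded Entries

Let $v_d$ be the volume of the unit ball in $\mathbb R^d$, and let $\kappa_d$ be the least Dirichlet eigenvalue of the Laplacian on that ball. Put

$$G=\sum_{v\in V}vv^T,\qquad K=m\,v_d\,(\delta\kappa_d)^{d/2}\sqrt{\det G}. \tag{5.1}$$

**Theorem 5.1.** *In the lattice ensemble, consider either (1.1) with a stencil whose graph on $\mathbb Z^d$ is bipartite, or the symmetric problem with any stencil and $2m\delta<1$. Then $\lambda=2m\delta$. With $K$ from (5.1) and $A$ from (2.4), as $k\to\infty$ with $k\le N^\theta$,*

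$$\log\frac{\rho(\lambda)^k}{\varepsilon_k}\sim\frac1{\lambda\sqrt{1\pm\lambda^2}}\sum_{t=1}^k\max\Big\{\Big(\frac{A\log t}t\Big)^{\frac2{d+1}},\ \Big(\frac{2K\log L}{d\,L}\Big)^{\frac2d}\Big\}, \tag{5.2}$$

*with the sign as in (2.2). Moreover*

$$\lambda-\Lambda\sim\Big(\frac{2K\log\log N}{d\log N}\Big)^{2/d}. \tag{5.3}$$

The five-point and seven-point stencils are bipartite. The first entry of the maximum in (5.2) describes the sublinear phase, which lasts $(\log N)^{1+1/d+o(1)}$ steps. By (5.3), the second entry agrees with the Chebyshev rate for the actual spectral radius as long as $k=N^{o(1)}$. At $k=N^\theta$ it has grown by the factor $(1-\theta)^{-2/d}$.

We begin with a lemma that holds for every stencil and every $K$.

**Lemma 5.2.** *Suppose that for each $\eta>0$ there is $c_1>0$ such that, for all small $s$, some set $\Omega_s\subset\mathbb Z^d$ has the following properties.*

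1. *Its diameter is $O(s^{-1/2})$, it contains at most $(1+\eta)Ks^{-d/2}$ edges, and $O(s^{-(d-1)/2})$ edges leave it.*
2. *Some choice of entries in $[-\delta,\delta]$ gives $f(\Omega_s)\ge\lambda-(1-c_1)s$.*

*Then (C2) holds.*

*Proof.* Let $y,n,J$ be as in (C2), and $E,E'$ as in Lemma 3.3. Put $s=\min(\lambda-|y|,s_0)$, where $s_0$ is a small constant depending on $\eta$. Then $s\ge c/n$. Let $\nu$ be the number of edges in $\Omega_s$.

With probability at least $(cs)^\nu$, all entries in $\Omega_s$ are within $c_1s/2D$ of the chosen values. In that event, for large $n$,

$$E'\le|y|+n^{-2}\le\lambda-s+c_1s/2\le f(\Omega_s)\le\lambda .$$

Apply Lemma 3.4 with $E''=\lambda$. If $s<s_0$, then $E'\ge\lambda-2s$, so $(E'/\lambda)^\nu\ge e^{-Cs\nu}$. If $s=s_0$, then $\nu$ is bounded and $(E'/\lambda)^\nu\ge n^{-C}$. By (2.5), in both cases

$$\operatorname{Prob}(E\le f(\Omega_s)\le E')\ge n^{-C}e^{-(1+2\eta)Q(y)} .$$

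The edges leaving $\Omega_s$ are small enough with probability at least $\exp(-Cs^{-(d-1)/2}\log n)$. By Young's inequality this is at least $\exp(-\eta Q(y)-C\log^dn)$. Since $n\le\log^3N$, the cube contains at least $Nn^{-C}$ separated translates of $\Omega_s$. Lemma 3.3 now gives (C2).

*Proof of Theorem 5.1.* In the bipartite case, conjugate $iS$ by the diagonal matrix which is $1$ on one class of vertices and $i$ on the other. The result is real symmetric, with independent uniform entries. The conditions concern only eigenvalues, so it suffices to verify them for real symmetric $H$, with arbitrary $\delta$.

For a finitely supported real vector $u$, summing over all edges $e=\{i,j\}$ of $\mathbb Z^d$, we have

$$2m\delta|u|^2-\sum_e2|\xi_e|u_iu_j=\sum_e\big(\delta(u_i-u_j)^2+2(\delta-|\xi_e|)u_iu_j\big). \tag{5.4}$$

*Condition (C2).* Consider the image under $(\delta G)^{1/2}$ of the ball of radius $((1+\eta)\kappa_d/s)^{1/2}$. On this ellipsoid the form $\delta\int\nabla u^TG\nabla u$ has least Dirichlet eigenvalue $s/(1+\eta)$. Its lattice points form a set $\Omega_s$ containing $(1+O(\eta)+o(1))Ks^{-d/2}$ edges, with $O(s^{-(d-1)/2})$ edges leaving it.

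Set every entry equal to $\delta$, and insert in (5.4) the lattice values of the Dirichlet eigenfunction, extended by zero. Riemann sums give

$$f(\Omega_s)\ge2m\delta-(1+o(1))\frac s{1+\eta}.$$

Hence $\lambda=2m\delta$, and Lemma 5.2 applies.

*Condition (C1).* Let $\Gamma$ be a cube of side $\ell=\lceil(C_0/\eta s)^{1/2}\rceil$. Call an edge strong if $|\xi_e|\ge\delta-s^{1-\eta}$. We claim that, for small $s$, the inequality $f(\Gamma)\ge\lambda-(1+2\eta)s$ forces $\Gamma$ to contain at least

$$\nu_s=(1-\eta)K((1+2\eta)s)^{-d/2}$$

strong edges.

Suppose this fails along a sequence $s\to0$. Let $u$ be the entrywise modulus of a unit eigenvector for $f(\Gamma)$, extended by zero. Then (5.4) is at most $(1+2\eta)s$. Define step functions on $\mathbb R^d$ by

$$\Phi_s(X)=s^{-d/4}u(\lfloor X/\sqrt s\rfloor).$$

They have unit $L^2$ norm and support in a fixed cube. By (5.4), the difference quotients $s^{-1/2}(\Phi_s(\cdot+\sqrt s\,v)-\Phi_s)$ are bounded in $L^2$ for $v\in V$. The same holds for the coordinate vectors, because $V$ generates $\mathbb Z^d$. By the Kolmogorov–Riesz theorem and weak lower semicontinuity, a subsequence converges in $L^2$ to a function $\Phi\ge0$ in $H^1(\mathbb R^d)$ with

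$$\int\Phi^2=1,\qquad \delta\int\nabla\Phi^TG\nabla\Phi\le1+2\eta .$$

After a linear change of variables, the Faber–Krahn inequality gives

$$|\{\Phi>0\}|\ge(K/m)(1+2\eta)^{-d/2}.$$

For $v\in V$, let $W_{s,v}$ be the union of the grid cells of those $i$ for which $\{i,i+v\}$ is a strong edge of $\Gamma$. By (5.4), the integral of $\Phi_s\,\Phi_s(\cdot+\sqrt s\,v)$ outside $W_{s,v}$ is $O(s^\eta)$. This product tends to $\Phi^2$ in $L^1$, so $\liminf|W_{s,v}|\ge|\{\Phi>0\}|$. The number of strong edges is $s^{-d/2}\sum_v|W_{s,v}|$, which therefore eventually exceeds $\nu_s$. This contradiction proves the claim.

A union bound over sets of edges now gives

$$\operatorname{Prob}\big(f(\Gamma)\ge\lambda-(1+2\eta)s\big)\le2^{m\ell^d}(s^{1-\eta}/\delta)^{\nu_s}=\exp\Big(-(1-O(\eta)-o(1))Ks^{-d/2}\log\frac1s\Big).$$

Lemma 3.5(b), formula (2.5) and the symmetry between $H$ and $-H$ give (C1).

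Theorem 4.1 now applies. We have $\varphi(t)\sim|\gamma'(\lambda)|(\lambda-a(t))$, so (2.7) turns $\Psi$ into the right side of (5.2). Part (c) and (2.7) give (5.3). This proves Theorem 5.1.

## 6. The Banded Test Problems

With uniform entries, Strikwerda's test matrices form the lattice ensemble with $d=1$ and $V=\{1,\dots,m\}$. For $m\ge2$ this graph is not bipartite. We have not determined $\lambda$ or the analogue of (5.2) in that case, but the following results hold for every $m$.

**Theorem 6.1.** *Consider (1.1) for these band matrices, with $m$ and $\delta$ fixed. Put*

$$W(k)=\log^2k+k\Big(\frac{\log\log N}{\log N}\Big)^2 .$$

*As $k\to\infty$ with $k\le N^\theta$, w.h.p.*

$$\varepsilon_k\ge\rho(\lambda)^ke^{-CW(k)}\ge\rho(\Lambda)^ke^{-CW(k)}. \tag{6.1}$$

*Let $I$ be the number of steps needed to reach $\varepsilon_k\le e^{-\sigma}$, where $\sigma\to\infty$ and $\sigma\le N^\theta$. Then w.h.p.*

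$$\frac\sigma{\log(1/\rho(\Lambda))}-CW(\sigma)\le I\le\frac\sigma{\log(1/\rho(\Lambda))}+C. \tag{6.2}$$

*Proof.* By the definition of $\lambda$ and Lemma 3.5(a), some interval of length $O(s^{-1/2})$ carries entries with $f\ge\lambda-s/2$. So Lemma 5.2 applies for a sufficiently large $K$. By (2.4) and (2.7), $\Psi\le CW(k)$, and Theorem 4.1(b) gives (6.1).

The upper bound in (6.2) follows from (1.2). For the lower bound, apply (6.1), with a slightly larger $\theta$, at $k=\lfloor\sigma/\gamma(\lambda)-C_1W(\sigma)\rfloor$. If $C_1$ is large, then w.h.p. $\varepsilon_k>e^{-\sigma}$, so $I>k$. Since $\gamma(\Lambda)\ge\gamma(\lambda)$, this proves Theorem 6.1.

Both terms of $W$ are needed when $m=1$. For $k=o(\log^2N)$, formulas (5.2) and (5.3) give

$$\log\frac{\rho(\Lambda)^k}{\varepsilon_k}\sim\frac{\log^2k}{4\sqrt{1+4\delta^2}} .$$

For $k=N^\theta$ they give a positive multiple of the second term of $W$.

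The next theorem shows that the superlinear phase is accounted for by deleting roughly $k$ extreme eigenvalues. Let $\Lambda_1\ge\Lambda_2\ge\cdots$ be the moduli of the eigenvalues of $S$.

**Theorem 6.2.** *For the same matrices and fixed $0<\eta<1/3$, there is $c>0$ such that, if $N^\eta\le k\le N^{1-2\eta}$, then w.h.p.*

$$\rho(\Lambda_{\lceil kN^\eta\rceil})-N^{-c}\le\varepsilon_k^{1/k}\le\rho(\Lambda_{\lceil kN^{-\eta}\rceil})+N^{-c}.$$

*Proof.* Put $j=\lceil kN^{-\eta}\rceil$. Remove the eigenvalues of modulus greater than $\Lambda_j$ by the factor $F$ from the proof of Theorem 4.1(a), and multiply by an even Chebyshev polynomial for $[-\Lambda_j,\Lambda_j]$. This gives $\varepsilon_k\le C^j\rho(\Lambda_j)^{k-j}$, and hence the upper bound.

For the lower bound, let $\beta_0$ be the largest number such that the expected number of eigenvalues of modulus at least $\beta_0$ is at least $kN^{\eta/2}$. By Markov's inequality, w.h.p. $\Lambda_{\lceil kN^\eta\rceil}\le\beta_0$. Lemma 3.3, applied to single edges, shows that $\beta_0\ge\delta/2$ for large $N$.

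Let $\alpha>0$ be small, and put $\beta=\beta_0-N^{-\alpha}$ and $\ell=\lceil(2C_0N^\alpha)^{1/2}\rceil$. Write $f_\ell$ for the value of $f$ on a block of $\ell$ consecutive vertices. By Lemma 3.5(b),

$$\operatorname{Prob}(f_\ell\ge\beta)\ge\frac{kN^{\eta/2}}{2N\ell}.$$

We shall use Lemma 3.2 with $p=\lfloor2\beta N^\alpha\rfloor$ and $q=4$. Consider a cell with midpoint $E\ge\delta/2$, and define $E'\le\beta$ as in Lemma 3.3. A block with $f\ge E'$ contains a minimal sub-block with this property. If that sub-block has length $\ell'$, then $\ell'\ge2$, and Lemma 3.5(a) with side $\ell'-1$ shows that its value of $f$ is at most $E'+C/\ell'^2$. There are at most $\ell^2$ sub-blocks, so for some $\ell'\le\ell$

$$\operatorname{Prob}\big(E'\le f_{\ell'}\le E'+C/\ell'^2\big)\ge\frac{kN^{\eta/2}}{2N\ell^3}.$$

Since $\nu\le m\ell'$, applying Lemma 3.4 costs only a factor $cN^{-\alpha}$. Making the boundedly many leaving edges small costs a factor $cN^{-C\alpha}$. There are at least $cN/\ell$ separated blocks. If $\alpha$ is small enough, Lemma 3.3 shows that the cell is filled to level $kN^{\eta/4}$. For $0\le E<\delta/2$ the same conclusion follows by using single edges.

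Lemma 3.2 now gives w.h.p.

$$-\log\varepsilon_k\le k\gamma(\beta)+C\log N+CkN^{-\alpha/2}\log N .$$

Since $k\ge N^\eta$, this proves Theorem 6.2.

Theorem 6.1 confirms Strikwerda's observation for large systems. It does not predict the entries of his table, where $N\le80$ and $k$ is comparable to $N$. The range of $k$ proportional to $N$ and the effect of rounding errors have not been treated here, and no new computations are reported.
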